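# The size of linear formulations for feature selection on random data with two clusters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Integer programming models for selecting $q$ out of $m$ variables in a clustering problem are often solved at the root node when the clusters are well separated, and stall when they overlap. This paper asks how far a better formulation can move that boundary. The data consist of $n\le m$ units with independent sub-Gaussian noise and two fixed centres, and each of $q\le m^{1/10}$ relevant variables has correlation $\rho$ with the cluster label. We assume that $\rho$ is below a small constant and that $n\rho^2/\log m$ and $q\rho^2/\log n$ are above a large one. Among all linear formulations whose constraints do not depend on the data, we prove that the least number of inequalities giving an exact relaxation with high probability is $m^{\Theta(1/\rho^2)}$. Moreover, with at most $m^{c/\rho^2}$ inequalities, every branch-and-bound tree that branches on selection and assignment variables has at least $\min\{2^{n/2},m^{q/80}\}$ leaves with high probability. No complexity assumption is used. A weaker lower bound on the size is proved for all $q\le m/3$.

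**KEYWORDS** Integer linear programming; extended formulations; branch-and-bound; cluster analysis; average-case complexity

## 1. Introduction

Clusters are hard to recognise when most of the recorded variables are unrelated to them. Benati, García, and Puerto (2017) model the removal of these masking variables as the *$q$-variable selection problem*: given tentative centres, choose $q$ variables so that the total distance from the units to their nearest centres is smallest. They prove NP-completeness and give two mixed integer linear formulations. In their experiments the radius formulation often solves separated instances with 1000 variables at the root node, which they find anomalous, while unstructured instances with 40 variables remain open after two hours. They propose refining the formulation as future work. The natural question is what any refinement can achieve on data of a given separation. Three lines of research bear on it.

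The first fixes a relaxation and analyses it on random data. Ahn, Cooper, Cornuéjols, and Frieze (1988) do so for the $p$-median problem and its branch-and-bound trees. Awasthi et al. (2015) and Del Pia and Ma (2023) study when clustering relaxations are exact on separated clusters. Such results leave open whether a different formulation would do better.

The second studies the difficulty of variable selection itself. Bandyapadhyay, Fomin, Golovach, and Simonov (2021) give parameterised algorithms and worst-case hardness results. Verzelen and Arias-Castro (2017) find statistical limits for sparse mixtures, and Löffler, Wein, and Bandeira (2022) give efficient methods and lower bounds for low-degree polynomial tests. These results do not determine the quality of linear programming bounds.

The third, begun by Yannakakis (1991), proves lower bounds for all linear formulations at once. Most of its results concern the worst instance (Chan, Lee, Raghavendra, & Steurer, 2016; Kothari, Meka, & Raghavendra, 2017). Random instances are treated by Braun, Fiorini, and Pokutta (2016) for stable sets and, closest to this paper, by Brown-Cohen and Raghavendra (2020) for the refutation of constraint satisfaction problems. The latter bounds do not match the known upper bounds in the exponent, and they concern instances with no planted solution.

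In this paper we determine the required size, up to a constant factor in the exponent, for a planted model with two clusters. Under the conditions in the abstract, a strengthening of the radius formulation with $m^{C/\rho^2}$ inequalities is exact, and no formulation with $m^{c/\rho^2}$ inequalities and data-independent constraints is exact (Theorem 4). Thus, in this range, polynomial size suffices precisely when the separation *per variable* is bounded away from zero. More units do not help, and neither do more relevant variables. We also find the order of the best root bound available at each smaller size, including for data with no clusters, and show that branching on the binary variables cannot close the gap without enumerating a fixed power of all the candidates (Theorem 3).

The main tool is Theorem 2. It constructs a signed average over solutions that makes the cost too small, but is almost non-negative on any fixed non-negative function. The use of a truncated expansion follows the pseudo-calibration idea of Barak et al. (2019), which Brown-Cohen and Raghavendra (2020) brought to linear programming. The removal of over-represented patterns follows Göös, Lovett, Meka, Watson, and Zuckerman (2016) and Kothari et al. (2017). The tight exponent comes from an induction that treats over-represented patterns and atypical data in the same way: each is conditioned upon, leaving a smaller copy of the same average.

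## 2. Problem formulation

Let $U=\{1,\dots,n\}$ be the units and $V=\{1,\dots,m\}$ the variables. Fix true labels $\ell^*\in\{-1,1\}^n$, a set $Q^*\subseteq V$ of $q$ relevant variables, and a *separation* $\rho\in[0,1]$. The data are

$$s_{ij}=\begin{cases}\rho\,\ell_i^*+\sqrt{1-\rho^2}\;e_{ij}, & j\in Q^*,\\ e_{ij}, & j\notin Q^*,\end{cases}$$

where the $e_{ij}$ are independent copies of a sub-Gaussian variable with mean zero and variance one. Normal, uniform and ordinal noise are all allowed. The case $\rho=0$ describes data with no structure.

There are two centres, indexed by $k\in\{-1,1\}$. Centre $k$ has value $k$ on every variable, so the centres do not reveal $Q^*$. The distances are $d_{ijk}=(s_{ij}-k)^2$. A *solution* is a pair $(\ell,Q)$ with $\ell\in\{-1,1\}^n$ and $|Q|=q$. With $s_j\in\mathbb R^n$ the column of variable $j$, its cost is

$$D(\ell,Q)=\sum_{j\in Q}\big(\|s_j\|^2+n-2\langle \ell,s_j\rangle\big).\tag{1}$$

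Let $D^*$ be the least cost. An assignment unrelated to the data costs about $2nq$, and the true solution costs about $2nq(1-\rho)$.

The letters $c,C$ denote positive constants that depend only on the noise law and may change between occurrences. *With high probability* means with probability tending to one as $m\to\infty$, uniformly in the other parameters. We write $y_-=\max\{-y,0\}$ and

$$\eta=\max\big\{\rho,\ q^{-1/2},\ (\log m/n)^{1/2}\big\}.$$

**Lemma 1:** *Let $n\ge\log m$ and fix an integer $1\le t\le m$. With high probability,*

$$\big|\|s_j\|^2-n\big|\le C\sqrt{n\log m},\qquad \Big|\sum_{j\in T}\langle u,s_j\rangle\Big|\le nt\Big(\rho+\frac C{\sqrt t}+C\sqrt{\frac{\log m}{n}}\Big)\tag{2}$$

*for all $j\in V$, all $u\in\{-1,0,1\}^n$ and all $T\subseteq V$ with $|T|=t$. In particular, $D^*\ge 2nq(1-C\eta)$ with high probability.*

**Proof:** The squares $s_{ij}^2$ are independent and sub-exponential with mean one, so the first bound follows from Bernstein's inequality (see Vershynin, 2018). The second sum has mean at most $\rho nt$ in absolute value and is sub-Gaussian with variance parameter $Cnt$. A union bound over at most $3^nm^t$ choices limits its deviation to $C\sqrt{nt(n+t\log m)}$. The last claim follows from (1) with $t=q$. □

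### 2.1. Linear formulations and branch-and-bound trees

A *linear formulation* is a polyhedron $\Pi$, of any dimension, together with a point $\pi(\ell,Q)\in\Pi$ for each solution. Its coordinates include $z_j$ and $x_{ik}$, which at $\pi(\ell,Q)$ are the indicators of $j\in Q$ and $\ell_i=k$. The polyhedron and the points do not depend on the data. The objective is any affine function, chosen after seeing the data, that equals $D(\ell,Q)$ at every $\pi(\ell,Q)$.

The *size* of the formulation is its number of inequalities; equations are not counted. Its *value* is the infimum of the objective over $\Pi$. It is *exact* on the data if its value is $D^*$.

A *restriction* fixes the labels of a set $I$ of units, selects a set $S_1$ of variables and excludes a disjoint set $S_0$. Its value is that of the linear program with the corresponding $x_{ik}$ and $z_j$ fixed.

A *branch-and-bound tree* is a finite binary tree in which every internal node sets some $z_j$ or $x_{ik}$ to 0 in one child and to 1 in the other. The branching rule may depend on the data in any way. The tree *proves the bound* $\gamma$ if the linear program at each leaf is infeasible or has value at least $\gamma$. A completed run of branch-and-bound proves the bound $D^*$.

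The next lemma is a form of the duality argument of Yannakakis (1991).

**Lemma 2:** *Let $\mathcal X$ be a non-empty set of solutions compatible with a restriction, with $D\le 6nq$ on $\mathcal X$. Regard the slacks of the inequalities as functions on $\mathcal X$, discard those that vanish identically, and scale the others, $g_1,g_2,\dots$, to have maximum one. Then, for every linear functional $\Lambda$ on functions on $\mathcal X$ with $\Lambda1=1$, the value $\gamma$ of the restriction satisfies*

$$\gamma\le\max\Big\{0,\ \Lambda D+6nq\sum_l(\Lambda g_l)_-\Big\}.$$

**Proof:** The restricted program is feasible, and we may assume $\gamma>0$. By duality, the objective minus $\gamma$ is a non-negative combination of slacks plus a combination of equations. Hence $D-\gamma=\sum_l f_lg_l$ on $\mathcal X$, with $f_l\ge0$. Evaluating at a point where $g_l=1$ gives $f_l\le6nq$. Now apply $\Lambda$. □

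### 2.2. A strengthening of the radius formulation

We apply the linearisation technique of Sherali and Adams (1990) to one unit at a time. Put $z_A=\prod_{j\in A}z_j$. Formulation $L_t$ has variables $[z_A]$ and $[x_{ik}z_A]$ for $|A|\le t$. Brackets are extended linearly, using $z_j^2=z_j$, and we write $w_{ijk}=[x_{ik}z_j]$.

$$L_t:\quad\min\ \sum_{i,j,k}d_{ijk}w_{ijk}$$

$$\text{s.t.}\quad [1]=1,\qquad\sum_k[x_{ik}z_A]=[z_A]\qquad\forall i,\ |A|\le t,\tag{3}$$

$$\Big[x_{ik}z_A\Big(\sum_jz_j-q\Big)\Big]=0\qquad\forall i,k,\ |A|<t,\tag{4}$$

$$\Big[x_{ik}z_A\prod_{j\in B}(1-z_j)\Big]\ge0\qquad\forall i,k,\ |A|+|B|\le t.\tag{5}$$

Its size is at most $2n(2m+1)^t$, which is at most $m^{3t}$ when $n\le m$ and $m$ is large.

A feasible point of $L_1$ is feasible for the relaxation of formulation $P_1$ of Benati et al. (2017). It also gives a point of their radius formulation $P_2$ with the same $z$, $x$ and cost. To see this, set each radius variable equal to the sum of $w_{ijk}$ over the centres at or beyond that radius. The slack of its radius constraint is then the sum of $x_{ik}-w_{ijk}\ge0$ over the closer centres. Therefore every limitation proved for $L_1$ also holds for $P_1$ and $P_2$.

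Since $z_A(\sum_jz_j-q)=\sum_{j\notin A}z_{A\cup\{j\}}-(q-|A|)z_A$, repeated use of (4) gives

$$\sum_{T\supseteq A,\ |T|=h}[x_{ik}z_{A'}z_T]=\binom{q-|A|}{h-|A|}[x_{ik}z_{A'}z_A]\tag{6}$$

whenever $|A|\le h\le q$ and $h+|A'|\le t$. This lets us draw a sample of selected variables from a fractional point, much as Fernandez de la Vega and Kenyon-Mathieu (2007) do for dense cut problems.

**Theorem 1:** *(a) If $1\le t\le q$ and $n\ge t\log m$, then with high probability the value of $L_t$ is at least $2nq(1-\rho-C/\sqrt t)$.*

*(b) There are constants $C_0,C_1$ with the following property. If $n\rho^2\ge C_0\log m$ and $q\rho^2\ge C_0\log n$, then with high probability $L_t$ is exact for $t=2\lceil C_1/\rho^2\rceil$, and every optimal point has the $z$ and $x$ of the true solution.*

**Proof:** (a) Given a feasible point, draw a $t$-set $T$ with probability $[z_T]/\binom qt$. Then draw labels so that $\Pr(T,\ell_i=k)=[x_{ik}z_T]/\binom qt$. By (6), $\Pr(j\in T,\ell_i=k)=(t/q)w_{ijk}$. So the objective equals $(q/t)\,\mathbb E D(\ell,T)$, and Lemma 1 applies.

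(b) Changing the signs of rows, assume $\ell_i^*=1$ for all $i$. The noise remains independent, centred and sub-Gaussian. Put $h=t/2$, which is at most $q$ when $C_0$ is large, and define

$$c_j=\sum_id_{ij1},\qquad\rho_i=\frac1q\sum_{j\in Q^*}s_{ij},\qquad\zeta_i(A,B)=\sum_{j\in A}s_{ij}-\sum_{j\in B}(s_{ij}-\rho_i).$$

If $C_0$ is large compared with $C_1$, the following hold with high probability:

- $c_j\ge2n-\rho n/2$ for $j\notin Q^*$, and $c_j\le2n-3\rho n/2$ for $j\in Q^*$;
- $\rho_i\ge\rho/8$ for all $i$;
- $\sum_i\zeta_i(A,B)^2\le C_2n(|A|+|B|)$ for all $A\subseteq V\setminus Q^*$ and $B\subseteq Q^*$ of size at most $h$.

The first holds because every $c_j$ is within $C\sqrt{n\log m}$ of its mean. The second fails with probability at most $ne^{-cq\rho^2}$. For the third, $\zeta_i$ is a linear combination of the noise in row $i$ whose coefficients have squared norm at most $|A|+|B|$. So a given pair fails with probability at most $e^{-n}$, for a constant $C_2$ depending only on the noise law, and there are at most $(m+1)^{2h}$ pairs. Set $C_1=128C_2$ and fix such data.

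Given a feasible point, draw an $h$-set $T\subseteq V$, an $h$-set $T'\subseteq Q^*$, a subset $B\subseteq T'$ and labels, so that

$$\Pr(T,T',B,\ell_i=k)=\binom qh^{-2}\Big[x_{ik}\,z_T\,z_{T'\setminus B}\prod_{j\in B}(1-z_j)\Big].$$

These numbers are non-negative by (5) and sum to one by (6). By (3), the law of $(T,T',B)$ is the same for every $i$. Equation (6) also gives

$$\Pr(j\in T,\ell_i=k)=\frac hq w_{ijk},\qquad\Pr(j\in B,\ell_i=k)=\frac hq(x_{ik}-w_{ijk})\quad(j\in Q^*\text{ in the latter}).$$

Let $A=T\setminus Q^*$ and $\varphi=q^{-1}\sum_{j\notin Q^*}z_j$. Then $\mathbb E|A|=\mathbb E|B|=h\varphi$.

The objective is $\sum_jc_jz_j+4\sum_{i,j}s_{ij}w_{ij,-1}$. Its first sum is at least $D(\ell^*,Q^*)+\rho nq\varphi$. For the second, $\sum_{j\in Q^*}(s_{ij}-\rho_i)=0$ gives

$$\sum_js_{ij}w_{ij,-1}=\frac qh\,\mathbb E\Big[\mathbf 1\{\ell_i=-1\}\big(\rho_i(h-|A|)+\zeta_i(A,B)\big)\Big].$$

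Since $\rho_i\ge\rho/8$ and $|\zeta_i|\le\rho h/16+4\zeta_i^2/(\rho h)$, the quantity inside the expectation is at least

$$\frac{\rho h}{16}\mathbf 1\{\ell_i=-1\}-\frac{\rho|A|}8-\frac{4\zeta_i^2}{\rho h}.$$

Summing over $i$, the objective is at least

$$D(\ell^*,Q^*)+\rho nq\varphi\Big(\frac12-\frac{32C_2}{\rho^2h}\Big)+\frac{\rho q}4\sum_ix_{i,-1}.$$

The bracket is at least $1/4$. So the objective is at least $D(\ell^*,Q^*)$, and equality forces $\varphi=0$ and $x_{i,-1}=0$ for all $i$. □

## 3. Lower bounds for all linear formulations

Suppose that each unit is labelled by the sign of the sum of $N$ masking variables. Each of them then has correlation of order $N^{-1/2}$ with the labels. No solution can do this for $q$ variables at once when $N$ is much smaller than $\eta^{-2}$. We construct a functional that behaves as though it could, and use it in Lemma 2.

We need three standard forms of hypercontractivity (O'Donnell, 2014, Chapters 9 and 11). Here $\|\cdot\|_v$ is the $L^v$ norm of a random variable.

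- **(H1)** If $X,X'$ are standard normal vectors with correlation $\tau$, and $v\ge2$, then $\|\mathbb E[\phi(X)\mid X']\|_v\le\|\phi(X)\|_{1+(v-1)\tau^2}$.
- **(H2)** A multilinear polynomial $P$ of degree $a$ in independent uniform signs satisfies $\|P\|_u\le u^{a/2}\|P\|_2$ for $u\ge2$.
- **(H3)** The degree-two part of a function $g$ of such signs has $L^2$ norm at most $\varepsilon^{-1}\|g\|_{1+\varepsilon}$ for $0<\varepsilon\le1$.

### 3.1. A signed average over solutions

Consider $p$ disjoint blocks of $M$ variables. Attach to each variable $j$ an independent standard normal vector $Y_j\in\mathbb R^n$. A *pattern* is a set of variables with at most one in each block. A *selection* $J$ has exactly one in each block, and $\mathbb E_J$ is the uniform average over selections. Let $Z_a$ be a centred normal vector with covariance $aI_n$, independent of $Y$.

For a bounded Borel function $\phi$ on $\mathbb R^n$ and a pattern $\alpha$ with $|\alpha|\le N$, put

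$$K_\alpha\phi=\mathbb E_Z\,\phi\Big(\sum_{j\in\alpha}Y_j+Z_{N-|\alpha|}\Big),\qquad\Delta_\alpha\phi=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}K_\beta\phi .$$

For $\beta\subseteq\alpha$ we have $\mathbb E[K_\alpha\phi\mid Y_\beta]=K_\beta\phi$. Hence $K_\alpha\phi=\sum_{\beta\subseteq\alpha}\Delta_\beta\phi$ is the Hoeffding decomposition. In particular, $\Delta_\alpha\phi$ depends only on $Y_\alpha$ and has mean zero in each $Y_j$, $j\in\alpha$. Terms with different patterns are orthogonal, whatever their functions $\phi$, and $\mathbb E(\Delta_\alpha\phi)^2\le\mathbb E\phi(Z_N)^2$.

For a bounded Borel function $g(\xi,J)$ of a vector $\xi\in\mathbb R^n$ and a selection, define

$$g_\alpha(\xi)=\mathbb E_J\big[g(\xi,J)\mathbf 1\{\alpha\subseteq J\}\big],\qquad\Lambda_Ng=\sum_{|\alpha|\le N}\Delta_\alpha g_\alpha.\tag{7}$$

For each value of $Y$, this is a linear functional of $g$. If $g$ depends only on $J$, then $\Lambda_Ng=\mathbb E_Jg$, so $\Lambda_N1=1$. If $N\ge p$, then $\Lambda_Ng=\mathbb E_JK_Jg(\cdot,J)$ is a true average.

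A *test* is a function $g$ with values in $[0,1]$ that does not depend on $Y$. Its *masses* are $\mu_\alpha=\mathbb Eg_\alpha(Z_N)$ and $\mu=\mu_\emptyset$. They satisfy $\sum_{|\alpha|=a}\mu_\alpha=\binom pa\mu$. Since $0\le g_\alpha\le M^{-|\alpha|}$, orthogonality gives, for $p\le M/2$,

$$\mathbb E(\Lambda_Ng)^2\le\sum_\alpha M^{-|\alpha|}\mu_\alpha=(1+1/M)^p\mu\le2\mu.\tag{8}$$

### 3.2. The signed average is almost non-negative

We first prove a tail bound with a random normaliser. It uses the usual symmetrisation of degenerate $U$-statistics (see de la Peña & Giné, 1999).

**Lemma 3:** *Let $H=\sum_\alpha f_\alpha(Y_\alpha)$ be a finite sum over distinct sets of size $a\ge1$, where each $f_\alpha$ is bounded and has mean zero in each argument. Put $S^2=\sum_\alpha\sum_{\beta\subseteq\alpha}\mathbb E[f_\alpha^2\mid Y_\beta]$. Then, for $u\ge2$,*

$$\Pr\big(|H|>e(2u)^{a/2}S\big)\le e^{-u}.$$

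**Proof:** Let $Y'$ be an independent copy of $Y$, and put

$$F_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}f_\alpha(Y_\beta,Y'_{\alpha\setminus\beta}),\qquad X=\sum_\alpha F_\alpha\Big/\Big(\sum_\alpha F_\alpha^2\Big)^{1/2},$$

with $0/0=0$. Exchanging $Y_j$ and $Y_j'$ preserves the joint law and changes the sign of exactly those $F_\alpha$ with $j\in\alpha$. Making these exchanges at random and applying (H2) gives $\|X\|_u\le u^{a/2}$.

We have $\mathbb E[F_\alpha\mid Y]=f_\alpha$ and $\mathbb E[\sum_\alpha F_\alpha^2\mid Y]\le2^aS^2$. The Cauchy–Schwarz inequality therefore gives $|H|\le2^{a/2}S\,\mathbb E[X^2\mid Y]^{1/2}$. The last factor has $L^u$ norm at most $u^{a/2}$, and Markov's inequality completes the proof. □

**Theorem 2:** *Let $M$ exceed an absolute constant, and put $\delta=M^{-1/10000}$. For all $n\ge1$, $N\ge0$ and $p\le M^{1/6}$, every test $g$ satisfies*

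$$\mathbb E(\Lambda_Ng)_-\le3\delta^N.$$

**Proof:** We use induction on $N$, for all $p$ at once. If $N=0$ or $N\ge p$, then $\Lambda_Ng\ge0$. So assume $1\le N<p$. Each numerical estimate below holds once $M$ exceeds an absolute constant.

*Step 1: Tests that force a pattern.* Suppose that $g$ vanishes unless $\tau\subseteq J$, where $1\le|\tau|=a\le N$. We claim that, for every value of $Y_\tau$,

$$\mathbb E\big[(\Lambda_Ng)_-\mid Y_\tau\big]\le\Big(\frac6{M\delta}\Big)^a\delta^N.\tag{9}$$

The patterns that contribute to (7) have the form $\sigma\cup\beta$, where $\sigma\subseteq\tau$ and $\beta$ lies in the other $p-a$ blocks. For these, $g_{\sigma\cup\beta}=g_{\tau\cup\beta}$. If $|\beta|\le N-a$, every $\sigma$ occurs, and

$$\sum_{\sigma\subseteq\tau}\Delta_{\sigma\cup\beta}\,g_{\tau\cup\beta}=\sum_{\beta'\subseteq\beta}(-1)^{|\beta\setminus\beta'|}K_{\tau\cup\beta'}\,g_{\tau\cup\beta}.$$

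These terms add up to $M^{-a}\Lambda_{N-a}g'$, where $g'(\xi,J')=g(\xi+\sum_{j\in\tau}Y_j,\ \tau\cup J')$. Given $Y_\tau$, this is a test on the other blocks. By induction, its contribution to (9) is at most $3M^{-a}\delta^{N-a}$.

Group the remaining terms by $\beta$. A group with $|\beta|=b>N-a$ is bounded in absolute value by $3^a2^bM^{-a-b}$. There are at most $(pM)^b$ such groups, and different groups are orthogonal given $Y_\tau$. Their sum thus has conditional second moment at most

$$9^aM^{-2a}\sum_{b>N-a}(4p/M)^b\le9^aM^{-2a}\delta^{2(N-a)}.$$

Since $3+3^a\le6^a$, claim (9) follows.

*Step 2: Removing heavy patterns.* Start with any test and repeat the following round.

If its mass $\mu$ is at most $\delta^{2N}$, stop. Otherwise call $\alpha$ *heavy* if $1\le|\alpha|\le N$ and $\mu_\alpha>M^{-|\alpha|/2}\mu$. There are at most $(pM^{1/2})^a$ heavy patterns of size $a$. Assign each selection that contains a heavy pattern to one such pattern. Split off the corresponding parts of the test; each part is covered by (9). Stop if the remainder has mass at least $\mu/2$, and otherwise repeat with the remainder.

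The mass halves between rounds, so there are at most $N\log M$ rounds. The expected negative parts of all the pieces split off add up to at most

$$N\log M\sum_{a\ge1}\Big(\frac{6p}{M^{1/2}\delta}\Big)^a\delta^N\le\delta^N.$$

Negative parts are subadditive, so it remains to prove $\mathbb E(\Lambda_Nh)_-\le2\delta^N$ for the final remainder $h$. If its mass is at most $\delta^{2N}$, this follows from (8). Otherwise its masses, again denoted by $\mu_\alpha$, satisfy

$$\mu\ge\delta^{3N},\qquad\mu_\alpha\le2M^{-|\alpha|/2}\mu\quad(1\le|\alpha|\le N).\tag{10}$$

*Step 3: Isolating atypical data.* For $1\le|\alpha|=a\le N$, put

$$\nu_\alpha=\mu_\alpha+M^{-a}\mu,\qquad\Phi_\alpha=\sum_{\beta\subseteq\alpha}K_\beta h_\alpha,\qquad\Psi_\alpha=\Big(\sum_{\beta\subseteq\alpha}\mathbb E[\Phi_\alpha^2\mid Y_\beta]\Big)^{1/2}.$$

The variable $h_\alpha(Z_N)$ has mean at most $\nu_\alpha$ and is bounded by $\nu_\alpha/\mu$. Its $L^{1+\varepsilon}$ norm is therefore at most $\nu_\alpha\mu^{-\varepsilon}$ for every $\varepsilon\ge0$. The operator $K_\beta$ corresponds to squared correlation $|\beta|/N\le a/N$. So (H1) with $v=96$ gives

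$$\|K_\beta h_\alpha\|_{96}\le\nu_\alpha\mu^{-95a/N}\le\nu_\alpha\delta^{-285a}.$$

Consequently $\|\Psi_\alpha\|_{96}\le2^{3a/2}\delta^{-285a}\nu_\alpha\le M^{a/32}\nu_\alpha$.

Call $\alpha$ *atypical* if $\Psi_\alpha>M^{a/16}\nu_\alpha$. This event depends only on $Y_\alpha$ and has probability at most $M^{-3a}$.

For a set $W$ of variables, let $E_W$ be the event that $W$ is a disjoint union of atypical patterns. It depends only on $Y_W$. Disjoint patterns are independent, so

$$\sum_WM^{|W|}\Pr(E_W)\le\prod_{\alpha\ne\emptyset}\big(1+M^{-2|\alpha|}\big)\le\exp\sum_{a\ge1}(p/M)^a\le2.\tag{11}$$

Let $W_0$ be the union of a maximal disjoint family of atypical patterns, chosen by a fixed rule. Every atypical pattern meets $W_0$, and (11) gives $\Pr(|W_0|>N)\le2M^{-N}$.

For each fixed $W$ with $|W|\le N$, write $h=\sum_{\tau\subseteq W}h^{W,\tau}$, where $h^{W,\tau}=h\,\mathbf 1\{J\cap W=\tau\}$. The quantity $\Lambda_Nh^{W,\tau}$ does not depend on $Y_{W\setminus\tau}$. Hence, for $\tau\neq\emptyset$, the bound (9) also holds conditionally on $Y_W$. With (11), this yields

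$$\sum_{|W|\le N}\mathbb E\Big[\mathbf 1_{E_W}\sum_{\tau\ne\emptyset}(\Lambda_Nh^{W,\tau})_-\Big]\le2\Big[\Big(1+\frac6{M\delta}\Big)^N-1\Big]\delta^N\le\delta^N.\tag{12}$$

*Step 4: The part that avoids atypical data.* By (10), the test $h^{W,\emptyset}$ has mass at least $\mu(1-2NM^{-1/2})\ge\mu/2$. Also, $\Lambda_Nh^{W,\emptyset}$ equals this mass plus $\sum_{a=1}^NH_a^W$, where

$$H_a^W=\sum_{|\alpha|=a,\ \alpha\cap W=\emptyset}\Delta_\alpha h_\alpha^{W,\emptyset}.$$

Apply Lemma 3 to each $H_a^W$, with $u=5N\log M$. There are at most $M^{2N}$ sets $W$ with $|W|\le N$. So, except with probability $M^{-N}$, the bound of the lemma holds for all these sets and all $a\le N$.

Now take $W=W_0$. No pattern occurring in $H_a^{W_0}$ is atypical, and each term is at most $\Phi_\alpha$ in absolute value. Since $\nu_\alpha\le3M^{-a/2}\mu$ and $\sum_{|\alpha|=a}\nu_\alpha\le2p^a\mu$, the normaliser satisfies

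$$S^2\le M^{a/8}\sum_{|\alpha|=a}\nu_\alpha^2\le6\,(pM^{-3/8})^a\mu^2.$$

As $up\le5M^{1/3}\log M$, we obtain

$$\sum_{a=1}^N|H_a^{W_0}|\le e\sqrt6\,\mu\sum_{a\ge1}\big(2upM^{-3/8}\big)^{a/2}\le\mu/2.$$

Thus, outside an event of probability at most $3M^{-N}$, we have $|W_0|\le N$ and $\Lambda_Nh^{W_0,\emptyset}\ge0$. The event $E_{W_0}$ always holds, so this good case contributes at most $\delta^N$ to $\mathbb E(\Lambda_Nh)_-$, by (12). By (8) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $(6M^{-N})^{1/2}\le\delta^N$. Hence $\mathbb E(\Lambda_Nh)_-\le2\delta^N$, as required. □

### 3.3. Root bounds and branch-and-bound trees

We apply Theorem 2 to many disjoint pools of masking variables. Their independence makes the failure probability small enough to cover all nodes near the root, whatever the branching rule.

**Theorem 3:** *There are constants $\kappa,c>0$, depending only on the noise law, with the following property. Let $n\le m$, $q\le m^{1/10}$ and $1\le t\le c/\eta^2$. For every linear formulation of size at most $m^t$, with high probability:*

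*(a) $D^*\ge2nq(1-\kappa/\sqrt t)$, while the value of the formulation is less than $\gamma_t=2nq(1-2\kappa/\sqrt t)$;*

*(b) every branch-and-bound tree that proves the bound $\gamma_t$ has at least $\min\{2^{n/2},m^{q/80}\}$ leaves.*

*The same holds if the formulation is chosen, after seeing the data, from a fixed list of at most $\exp(m^{1/6})$ formulations of this size.*

**Proof:** Assume throughout that (2) holds for sets of size $q$. If $c$ is small, then $\|s_j\|^2\le2n$ for all $j$, and so $D\le6nq$.

Write the noise on the masking variables as $s_{ij}=\psi(Y_{ji})$, where the $Y_{ji}$ are independent standard normal variables and $\psi$ is non-decreasing. Let $M=\lfloor m^{2/3}\rfloor$ and $N=\lceil80000t\rceil$, so that $\delta^N\le m^{-4t}$. Among the masking variables, fix $\lfloor m^{1/5}\rfloor$ disjoint *pools*, each consisting of $q$ blocks of $M$ variables. This uses at most $m^{29/30}$ variables, and $q\le M^{1/6}$ for large $m$.

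Call a restriction *shallow* if

$$|I|\le n/2,\qquad|S_1|\le q/2,\qquad|I|+|S_0|+|S_1|\le m^{3/20}.$$

We show that every shallow restriction has value less than $\gamma_t$.

*One restriction and one pool.* Fix a shallow restriction and a pool disjoint from $S_0\cup S_1$. Use the first $p=q-|S_1|$ blocks of the pool. To $(\xi,J)$ associate the solution with $Q=S_1\cup J$, the prescribed labels on $I$, and labels $\sigma_i=\operatorname{sign}\xi_i$ outside $I$. Let $\mathcal X$ be the set of these solutions. The scaled slacks $g_l$ of Lemma 2 become tests, so Theorem 2 gives

$$\mathbb E\sum_l(\Lambda_Ng_l)_-\le3m^{-3}.\tag{13}$$

Next we evaluate $\Lambda_N$ on the terms of the cost. Put $\varepsilon_i=\Lambda_N\sigma_i=\sum_{|\alpha|\le N}M^{-|\alpha|}\Delta_\alpha\sigma_i$. The empty pattern contributes zero, so orthogonality gives $\mathbb E\varepsilon_i^2\le2p/M$.

For a variable $j$ in the $p$ blocks,

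$$M\,\Lambda_N\big(\sigma_i\mathbf 1\{j\in J\}\big)=\sum_\beta M^{-|\beta|}\big(\Delta_\beta\sigma_i+\Delta_{\beta\cup\{j\}}\sigma_i\big)=K_{\{j\}}\sigma_i+\varepsilon_{ij}.$$

Here $\beta$ ranges over patterns in the other blocks, and terms of size above $N$ are omitted. The remainder $\varepsilon_{ij}$ collects the non-empty $\beta$, and $\mathbb E\varepsilon_{ij}^2\le4p/M$.

For fixed $i$, the products $s_{ij}K_{\{j\}}\sigma_i$ are independent. They have variance at most one and mean

$$b_N=\mathbb E\big[\psi(G)\operatorname{sign}(G+\sqrt{N-1}\,G')\big],$$

where $G,G'$ are independent standard normal variables. Averaging over $G'$ shows that $b_N$ is the covariance of $\psi(G)$ with a strictly increasing function of $G$, so $b_N>0$. By dominated convergence, $\sqrt N\,b_N\to\sqrt{2/\pi}\,\mathbb E[G\psi(G)]>0$. We can therefore fix $\kappa<1/2$ such that $b_N\ge12\kappa/\sqrt t$ for all $t\ge1$.

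These estimates show that

$$\Gamma=\sum_{i\notin I}\sum_js_{ij}\,\Lambda_N\big(\sigma_i\mathbf 1\{j\in J\}\big)$$

satisfies $\mathbb E\big|\Gamma-(n-|I|)p\,b_N\big|\le3nq\sqrt{q/M}$. Call the pool *favourable* if

$$\sum_l(\Lambda_Ng_l)_-\le\frac1m,\qquad\sum_{i\notin I}\varepsilon_i^2\le\eta^2n,\qquad\Gamma\ge\frac{nq\,b_N}4-\eta nq.$$

This event depends only on the vectors $Y_j$ in the pool. Use (13), Markov's inequality and $\eta\ge q^{-1/2}$. The three conditions fail with probability at most $3m^{-2}$, $2q^2/M$ and $3q/\sqrt M$, respectively. So, for large $m$, the pool is favourable with probability at least $1/2$.

Suppose that it is. In (1), the norm terms and the terms of units in $I$ depend only on $J$. On these $\Lambda_N$ is a true average, and by (2) they contribute at most $2nq+C\eta nq$. The terms with $i\notin I$ and $j\in S_1$ contribute $-2\sum_{j\in S_1}\sum_{i\notin I}\varepsilon_is_{ij}$, which is at most $C\eta nq$ by the Cauchy–Schwarz inequality. The remaining terms contribute $-2\Gamma$. By Lemma 2, the value of the restriction is at most

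$$\max\big\{0,\ 2nq(1-3\kappa/\sqrt t+C\eta)\big\}.$$

This is less than $\gamma_t$ when $c$ is small.

*All shallow restrictions.* Each shallow restriction leaves at least $m^{1/5}/2$ pools untouched. The probability that none is favourable is at most $2^{-m^{1/5}/2}$. There are at most $\exp(Cm^{3/20}\log m)$ shallow restrictions. A union bound covers all of them, even for $\exp(m^{1/6})$ formulations. The empty restriction, together with Lemma 1, gives (a).

*Counting leaves.* We use a random descent, as in lower bounds for tree-like resolution (Beyersdorff, Galesi, & Lauria, 2010). Start at the root of a tree that proves $\gamma_t$. At a branching on a unit or variable already decided, follow the consistent child. At a new unit, choose either label with probability $1/2$. At a new variable, select it with probability $\theta=m^{-1/40}$ and exclude it otherwise.

The restriction at the leaf reached cannot be shallow, because the leaf's program would then have value less than $\gamma_t$. So any particular leaf is reached with probability at most

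$$\max\big\{2^{-n/2},\ \theta^{q/2},\ (1-\theta)^{m^{3/20}}\big\}.$$

The last term is at most $\exp(-m^{1/8})\le m^{-q}$. The probabilities sum to one, which proves (b). □

Theorems 1(a) and 3(a) match. Under the hypotheses of Theorem 3, for integers $t$ above a constant, the best root bound available with $m^{\Theta(t)}$ inequalities is $2nq(1-\Theta(t^{-1/2}))$. This includes data with no structure. For planted clusters we obtain the main result.

**Theorem 4:** *There are positive constants $c,C,\rho_0$, depending only on the noise law, such that the following holds. Suppose that*

$$n\le m,\qquad q\le m^{1/10},\qquad0<\rho\le\rho_0,\qquad n\rho^2\ge C\log m,\qquad q\rho^2\ge C\log n.$$

*(a) Some formulation $L_t$ of size at most $m^{C/\rho^2}$ is exact with high probability, and its optimum identifies the relevant variables and the labels.*

*(b) For every linear formulation of size at most $m^{c/\rho^2}$, with high probability the formulation is not exact, and every branch-and-bound tree that proves optimality has at least $\min\{2^{n/2},m^{q/80}\}$ leaves.*

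**Proof:** Part (a) is Theorem 1(b). The hypotheses give $\eta=\rho$. So (b) is Theorem 3 with $t=c/\rho^2$, which is at least one when $\rho_0$ is small. □

Enumerating either all $2^n$ labellings or all of the at most $m^q$ variable sets solves the problem. The tree in (b) therefore has at least a fixed power of the size of exhaustive search. Since $L_1$ has size at most $m^3$, part (b) applies to the relaxations of $P_1$ and $P_2$ once $\rho$ is below a constant.

### 3.4. Many relevant variables

Without the assumption $q\le m^{1/10}$, a simpler functional gives a weaker bound.

**Theorem 5:** *Let $q\le m/3$ and $\eta\le c$. For a linear formulation of size $F$, put $\lambda=\log((F+1)m)$. With high probability its value is at most $2nq(1+C\eta-c\lambda^{-3/2})$. Consequently, a formulation that is exact with probability at least $1/2$ has $(F+1)m\ge\exp(c\eta^{-2/3})$ for large $m$.*

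**Proof:** Arrange $2q$ masking variables in pairs $(a,+),(a,-)$. Let $\omega\in\{-1,1\}^q$ choose one variable from each pair, and put $X_{ia}=s_{i,(a,+)}-s_{i,(a,-)}$. With $\ell$ and $\omega$ uniform, define

$$\Lambda g=\mathbb E_{\ell,\omega}\Big[g(\ell,\omega)\Big(1+\beta\sum_{i,a}X_{ia}\ell_i\omega_a\Big)\Big],\qquad\beta=c\lambda^{-3/2}.$$

The degree-two part of $D$ is $-\sum_{i,a}X_{ia}\ell_i\omega_a$. With high probability $\sum_{i,a}X_{ia}^2\ge nq$, and then Lemma 1 gives $\Lambda D\le2nq(1+C\eta)-\beta nq$.

Let $g$ be a scaled slack with mean $\mu$, and put $\bar\mu=\max\{\mu,e^{-2\lambda}\}$. By (H3) with $\varepsilon=1/\lambda$, its degree-two coefficients have Euclidean norm at most $e^2\lambda\bar\mu$. The $X_{ia}$ are independent, centred and sub-Gaussian. So, except with probability $2e^{-2\lambda}$,

$$\Lambda g\ge\mu-C\beta\lambda^{3/2}\bar\mu\ge-e^{-2\lambda},$$

provided that the constant in $\beta$ is small. A union bound over the $F$ slacks and Lemma 2 prove the first claim. Comparison with $D^*\ge2nq(1-C\eta)$ proves the second. □

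## 4. Conclusions

For two clusters and few relevant variables, the contrast between easy and hard instances of the $q$-variable selection problem cannot be removed by a data-independent linear reformulation. Under the hypotheses of Theorem 4, the necessary and sufficient number of inequalities is $m^{\Theta(1/\rho^2)}$, and the radius formulation, strengthened one unit at a time, attains it. The obstacle concerns the certification of optimality by linear programming, and it persists when the relevant variables are easy to find. For example, if $n\rho^4\ge C\log m$, thresholding the sample correlations already reveals them. This agrees with the reported success of heuristics where the exact models are slow, although our results are asymptotic and the constants are far too weak to predict running times on the published instances.

Several questions remain. We have not treated more than two centres, centres that are decision variables, semidefinite constraints, or cutting planes derived from the data without restriction. When $q$ is proportional to $m$, Theorems 1 and 5 leave a gap between the exponents $\rho^{-2/3}$ and $\rho^{-2}\log m$. It would also be interesting to find the best constant in the exponent of Theorem 4.

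## References

Ahn, S., Cooper, C., Cornuéjols, G., & Frieze, A. (1988). Probabilistic analysis of a relaxation for the k-median problem. *Mathematics of Operations Research, 13*, 1–31.

Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S., & Ward, R. (2015). Relax, no need to round: Integrality of clustering formulations. In *Proceedings of ITCS 2015*.

Bandyapadhyay, S., Fomin, F. V., Golovach, P. A., & Simonov, K. (2021). Parameterized complexity of feature selection for categorical data clustering. In *Proceedings of MFCS 2021*. arXiv:2105.03753.

Barak, B., Hopkins, S. B., Kelner, J., Kothari, P. K., Moitra, A., & Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing, 48*, 687–735.

Benati, S., García, S., & Puerto, J. (2017). Mixed integer linear programming and heuristic methods for feature selection in clustering. *Journal of the Operational Research Society*. doi:10.1080/01605682.2017.1398206

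Beyersdorff, O., Galesi, N., & Lauria, M. (2010). A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Information Processing Letters, 110*, 1074–1077.

Braun, G., Fiorini, S., & Pokutta, S. (2016). Average case polyhedral complexity of the maximum stable set problem. *Mathematical Programming, 160*, 407–431.

Brown-Cohen, J., & Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. In *Proceedings of SODA 2020*.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM, 63*, Article 34.

de la Peña, V. H., & Giné, E. (1999). *Decoupling: From dependence to independence*. New York, NY: Springer.

Del Pia, A., & Ma, M. (2023). k-median: Exact recovery in the extended stochastic ball model. *Mathematical Programming, 200*, 357–423.

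Fernandez de la Vega, W., & Kenyon-Mathieu, C. (2007). Linear programming relaxations of maxcut. In *Proceedings of SODA 2007*.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing, 45*, 1835–1869.

Kothari, P. K., Meka, R., & Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC 2017*.

Löffler, M., Wein, A. S., & Bandeira, A. S. (2022). Computationally efficient sparse clustering. *Information and Inference, 11*, 1255–1286.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge: Cambridge University Press.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics, 3*, 411–430.

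Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Verzelen, N., & Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *The Annals of Statistics, 45*, 1920–1950.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*, 441–466.
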